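# Fair Participation at the Speed of Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that wants $k$ groups to use its service at equal rates must learn their responses by deploying policies one after another. It cannot experiment on one group without changing what it can offer the others. We show that this coupling does not slow learning. For every convex set of achievable policies, all unknown increasing responses and all attainable target rates, the $t$-th deployment of our method is within $2^{-t}$ of the target policy on average over groups. The method observes one bit per group, and its bound is exactly optimal among deterministic methods. Reaching error $\delta$ in every group takes $\log_2(1/\delta)+\Theta(\log k)$ deployments. We then find the globally optimal policy with equal participation in polylogarithmically many deployments, and we extend the method to noisy rates and to spillovers between groups. Finally, we show that polynomially many deployments can be necessary if the firm deploys only Pareto-efficient policies, or if it seeks even a local minimum of its loss under a slack fairness constraint.

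## Introduction

People who are served badly by an algorithm tend to stop using it. A learner that retrains on its remaining users may then serve them still worse (Hashimoto et al. 2018; Zhang et al. 2019). Research on **long-term fairness** therefore judges a policy by the population it induces. That population is rarely predictable, so each candidate policy has to be tried on real people. The number of such **deployments** is the main cost of reaching a fair outcome.

Raab et al. (2024) gave this task a precise form. A policy is a vector $u$ of accuracies for $k$ groups, drawn from a convex set $\mathcal A$. Group $g$ participates at rate $\rho_g=f_g(u_g)$, where $f_g$ is increasing and unknown. The firm wants to solve

$$
\underset{u\in\mathcal A}{\text{minimize}}\quad \mathcal L(u):=-\langle u,\rho\rangle
\qquad\text{subject to}\quad \operatorname*{Var}_g[\rho_g]\le\varepsilon. \tag{1}
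$$

Their method, Constrained Projected Gradient (CPG), converges asymptotically to a fair local optimum, given gradients and provided that every subproblem is feasible. They leave open how to obtain better sample efficiency and stronger guarantees.

In this paper, we ask how many deployments fair participation requires. With one group, bisection locates the accuracy that yields a desired rate to within $2^{-t}$ in $t$ deployments. With many groups, separate bisections are unavailable, because the vector of midpoints need not be an achievable policy. Our main result is that **the bound $2^{-t}$ nevertheless holds for the average error, for every $k$ and every convex $\mathcal A$** (Theorem 1). The method draws a semicircle over each group's interval of uncertainty and deploys the achievable policy with the greatest total height.

We complement this result in four ways.

- The bound is exactly optimal among deterministic methods, even those given derivatives. Controlling the worst group costs an additive $\Theta(\log k)$ deployments (Theorem 2).
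- The global optimum of Problem 1 at $\varepsilon=0$ is reached in polylogarithmically many deployments. An average-error guarantee tolerates noise and has no dependence on $k$ (Theorem 3).
- When groups influence one another within communities of size $d$, the number of deployments is linear in $d$ and independent of the number of communities (Theorem 4).
- No polylogarithmic bound is possible for $\varepsilon>0$, or for methods confined to the Pareto frontier (Proposition 1).

As an example, consider a speech service whose users fall into a million groups by dialect, age and device, all sharing one model. Suppose that some achievable policy would retain 80% of every group. Whatever the trade-offs between groups and however abrupt their responses, the tenth deployment is within $0.001$ of that policy on average, and the thirtieth is within $0.001$ for every group.

### Related Work

Participation dynamics have been studied through worst-group loss (Hashimoto et al. 2018), known retention models (Zhang et al. 2019) and competition between firms (Dean et al. 2022). We use the model of Raab et al. (2024), an instance of performative prediction (Perdomo et al. 2020). Regret bounds are known for Lipschitz distribution maps (Jagadeesan, Zrnic, and Mendler-Dünner 2022), for performative prediction with constraints (Yan and Cao 2023), and for fairness in reinforcement learning (Yin et al. 2023). These works address different models and do not give logarithmic deployment counts.

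Bisection has been used to share a single resource. Kandasamy et al. (2020) maintain an interval for each user's unknown demand and pass the midpoints to a max-min allocation rule. Fontaine, Mannor, and Perchet (2020) use nested binary searches on the simplex. Anikin et al. (2026) study box splitting from gradient signs, with queries at the center of the box. Our queries must lie in an arbitrary convex set.

The strongest earlier bound we know for our task comes from sharp convex minimization. The observed signs form a subgradient of the $\ell_1$ distance to the target. The restarted mirror descent of Ding and Wang (2023) therefore reaches average error $\delta$ in $O(\log k\,\log(1/\delta))$ deployments. We remove the dependence on $k$ and obtain the exact constant. For sums of low-dimensional convex functions, Dong et al. (2022) need nearly linearly many block queries in total. Their queries are sequential and need not form a jointly feasible point. Like them, we use the universal barrier of Nesterov and Nemirovski (1994) when treating blocks.

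Finally, minimax fairness methods seek Pareto-efficient models by reweighting groups (Martinez, Bertran, and Sapiro 2020), and "levelling down" has been criticized as a route to parity (Mittelstadt, Wachter, and Russell 2023). We show that temporarily levelling down can speed up learning exponentially. Our lower bounds use the standard devices of resisting oracles (Nemirovski and Yudin 1983) and chains revealed one link per round (Nemirovski 1994).

## Setting

At each time $t=1,2,\dots$, the firm deploys $u^t\in\mathcal A$ and observes $\rho^t=f(u^t)$. Our accuracies are the negatives of the losses used by Raab et al. (2024).

| Symbol | Meaning |
|---|---|
| $u_g$, $\rho_g$ | accuracy and participation rate of group $g\in[k]$ |
| $\mathcal A$ | set of achievable policies |
| $u(r)$ | policy that induces the rates $r$ |
| $r^\star$, $u^\star$ | best common rate and its policy |
| $\kappa$ | ratio of the upper to the lower slope bound |

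Table 1: Notation

**Assumption 1** (Achievable Policies). *The set $\mathcal A\subseteq[0,1]^k$ is nonempty, compact, convex and known to the firm.*

Convexity holds when the firm may randomize between models.

**Assumption 2** (Participation Rates). *Each $f_g:[0,1]\to[0,1]$ is continuous and strictly increasing, with $f_g(0)=0$.*

These two assumptions are in force throughout, except that Theorem 4 replaces the second. The next two are used only where stated.

**Assumption 3** (Pareto Closure). *If $u\in\mathcal A$ and $0\le v\le u$ componentwise, then $v\in\mathcal A$.*

This holds when the firm can withhold service at random. It is Assumption 8 of Raab et al. (2024).

**Assumption 4** (Slopes). *All difference quotients of each $f_g$ lie in a known interval $[\mu,L]$ with $\mu>0$. We write $\kappa=L/\mu$.*

### Fair Participation

A target $r\in[0,1]^k$ is **attainable** if $f(u)=r$ for some $u\in\mathcal A$. That policy is unique, and we call it $u(r)$. A scalar $r$, called a **level**, stands for the target $(r,\dots,r)$. Let

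$$
r^\star=\max_{u\in\mathcal A}\min_g f_g(u_g).
$$

Under Assumption 3, the attainable levels are exactly $[0,r^\star]$, because we can lower each coordinate of a maximizer until its rate equals $r$. The loss $\mathcal L(u(r))=-r\sum_g u_g(r)$ is strictly decreasing in $r$. Hence $u^\star:=u(r^\star)$ is the unique global optimum of Problem 1 at $\varepsilon=0$. It is feasible for every $\varepsilon$, and it maximizes the participation of the worst-off group.

### Standard Approaches

Table 2 lists the bounds that general-purpose methods give for an attainable target $r$. Gradient descent applies to the convex function $\sum_g\int_0^{u_g}(f_g-r_g)$. Its cost depends on $\kappa$, which exceeds $10^4$ for the logistic response in Figure 1 of Raab et al. (2024). Cutting planes and mirror descent apply to $\|u-u(r)\|_1$.

| Method | Feedback | Deployments |
|---|---|---|
| Accelerated gradient descent | rates | $O(\sqrt\kappa\log(1/\delta))$ |
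| Cutting planes | signs | $O(k\log(1/\delta))$ |
| Restarted mirror descent | signs | $O(\log k\,\log(1/\delta))$ |
| Theorem 1 | signs | $\lceil\log_2(1/\delta)\rceil$ |

Table 2: Deployments sufficient for average error $\delta$

Our lower bounds hold for all **local methods**. Such a method may receive any feedback that is unchanged when each $f_g$ is replaced by a function agreeing with it near $u^t_g$. This covers the rates and all their derivatives, so CPG is a local method.

### A Failure Mode of Efficiency

It is natural to deploy only Pareto-efficient policies, as happens when one trains with positive group weights. It is also natural to search for a local minimum of the loss. Either choice can be slow, even for concave responses.

**Proposition 1.** *Let $D\ge1$ be an integer and $k=256D^7$. For each statement below there are a set $\mathcal A$ satisfying Assumption 3 and a distribution over concave responses such that the statement holds for every randomized local method.*

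*(a) The level $1/2$ is attainable and the responses are $2$-Lipschitz. If the method deploys only Pareto-efficient policies, then with probability at least $3/4$ each of its first $D$ deployments has $\min_g\rho_g<\frac12-\frac1{24D}$.*

*(b) Fix $\varepsilon\in(0,1]$. The responses are continuously differentiable with $\kappa=8$, and every local optimum of Problem 1 is global. With probability at least $3/4$, each of the first $D$ deployments exceeds the optimal loss by more than $\sqrt\varepsilon/(256D^2)$.*

*Proof Sketch.* Groups correspond to the edges of a layered graph. Those on a hidden path respond differently, but only if the policy puts substantial weight on the path's vertex in the preceding layer. A deployment therefore reveals about one edge. In (b) the fairness constraint never binds, so the difficulty lies entirely in the loss. The Technical Appendix gives the full proof.

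Both tasks thus need $\Omega(k^{1/7})$ deployments. On the instances of (a), Theorem 1 attains the stated accuracy in $O(\log k)$ deployments. On those of (b), Theorem 3 solves the problem with $\varepsilon=0$ to the stated accuracy in $O(\log^2k)$ deployments.

## Algorithm and Optimal Convergence

For an interval $I=[a,b]$, let

$$
\phi_I(z)=\sqrt{(z-a)(b-z)}
$$

be the height at $z\in I$ of the semicircle over $I$. Our method, "Semicircle Bisection" (SB), maintains a box $B^t=\prod_gI_g^t$, starting from $B^1=[0,1]^k$. It deploys

$$
u^t\in\underset{u\in\mathcal A\cap B^t}{\arg\max}\ \ \Phi^t(u),\qquad \Phi^t(u):=\sum_g\phi_{I^t_g}(u_g). \tag{SB}
$$

It then splits each $I_g^t$ at $u^t_g$. It keeps the closed upper part if $\rho^t_g<r_g$, and the closed lower part otherwise. Each step maximizes a concave function over a convex set, which is nonempty because $u^t\in\mathcal A\cap B^{t+1}$.

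**Theorem 1** (Convergence at the Speed of Bisection). *For every attainable target $r$ and every $t\ge1$, SB satisfies*

$$
\frac1k\sum_{g=1}^k\big|u^t_g-u_g(r)\big|\le2^{-t}.
$$

*In particular, if $r$ is a level and the responses are $L$-Lipschitz, then $\operatorname{Var}_g[\rho^t_g]\le L2^{-t}$. For $\varepsilon>0$, every deployment with $t\ge\log_2(L/\varepsilon)$ is therefore fair.*

An individual interval may hardly shrink in a given step. What halves is the optimal value in (SB), as a consequence of the following inequalities.

**Lemma 1.** *Let $x\in I=[a,b]$, let $J$ be $[a,x]$ or $[x,b]$, and let $z\in J$. For $\lambda\in(0,1)$ and $x_\lambda=x+\lambda(z-x)$,*

$$
\phi_I(x_\lambda)\ge\sqrt{1-\lambda}\;\phi_I(x)+\lambda\,\phi_J(z), \tag{2}
$$

$$
\phi_I(x_\lambda)\ge(1-\lambda)\,\phi_I(x)+\lambda\sqrt{1-\lambda}\;|z-x|. \tag{3}
$$

*Proof.* By symmetry, take $J=[x,b]$. Put $\alpha=x-a$, $\beta=b-x$ and $v=z-x\in[0,\beta]$. If $p,q\ge0$ and $p+q\le\beta-\lambda v$, the Cauchy–Schwarz inequality gives

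$$
\phi_I(x_\lambda)=\sqrt{(\alpha+\lambda v)(\beta-\lambda v)}\ \ge\ \sqrt{\alpha p}+\sqrt{\lambda vq}.
$$

For (2), take $p=(1-\lambda)\beta$ and $q=\lambda(\beta-v)$. For (3), take $p=(1-\lambda)^2\beta$ and $q=\lambda(1-\lambda)v$, whose sum is at most $(1-\lambda)\beta\le\beta-\lambda v$. □

**Lemma 2.** *Run SB from any box $B^1$ that meets $\mathcal A$, keeping an arbitrary one of the two parts of each interval at each step. Then every $z\in\mathcal A\cap B^t$ satisfies*

$$
\|u^t-z\|_1\le2^{-t}\sum_g|I^1_g|.
$$

*Proof.* Write $S^t=\Phi^t(u^t)$, so that $S^1\le\frac12\sum_g|I_g^1|$. For $z\in\mathcal A\cap B^t$, convexity and the optimality of $u^t$ give

$$
S^t\ge\Phi^t\big(u^t+\lambda(z-u^t)\big). \tag{4}
$$

Take $z=u^{t+1}$ and apply (2) in every coordinate. This gives $S^t\ge\sqrt{1-\lambda}\,S^t+\lambda S^{t+1}$, that is,

$$
S^{t+1}\le\frac{S^t}{1+\sqrt{1-\lambda}}.
$$

Letting $\lambda\to0$ yields $S^{t+1}\le S^t/2$.

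For general $z$, combining (4) with (3) gives $S^t\ge\sqrt{1-\lambda}\,\|z-u^t\|_1$. Letting $\lambda\to0$ yields $\|z-u^t\|_1\le S^t\le2^{1-t}S^1$. □

*Proof of Theorem 1.* By monotonicity, $u(r)$ lies in every box $B^t$, so Lemma 2 gives the first claim. For the second, the variance is at most $\frac1k\sum_g(\rho^t_g-r)^2\le\frac1k\sum_g|\rho^t_g-r|\le L2^{-t}$. □

When $\mathcal A$ consists of mixtures of finitely many trained models, (SB) is a second-order cone program. It need not be solved exactly. Suppose that $u^t$ attains a fraction $\sigma$ of the optimal value $S^t$. Using $\sqrt{1-\lambda}=\sigma/2$ in (2) gives $S^{t+1}\le(1-\sigma^2/4)S^t$, and using $\lambda=3/4$ in (3) gives $\|u^t-z\|_1\le3S^t$. Any constant-factor approximation thus converges geometrically, at a rate independent of $k$.

### Optimality

**Theorem 2** (Lower Bounds). *Fix $k$, $t$ and a deterministic local method. Let the suprema below range over smooth responses for which the level $1/2$ is attainable.*

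*(a) For $\mathcal A=[0,1]^k$, we have $\sup\frac1k\|u^t-u(1/2)\|_1\ge2^{-t}$.*

*(b) There is a set $\mathcal A$, depending only on $k$ and satisfying Assumption 3, for which*

$$
\sup\|u^t-u(1/2)\|_\infty\ge\tfrac1{12}\min\{1,\,2^{\lfloor\log_3k\rfloor-t}\}.
$$

*Proof Sketch.* Responses that are nearly step functions reveal only signs, which gives (a). For (b), we choose $\mathcal A$ so that each deployment can test at most two thirds of the groups that might still need high accuracy. The Technical Appendix gives the full proof.

The minimax average error is therefore exactly $2^{-t}$. For $\delta<1/12$, the deterministic minimax number $N$ of deployments needed for error $\delta$ in every group satisfies

$$
\log_2(1/\delta)+\log_3k-5\ \le\ N\ \le\ \log_2(1/\delta)+\log_2k+1.
$$

### Finding the Best Level

We now drop the requirement that the target be given in advance.

**Theorem 3** (Best Fair Policy). *Suppose that Assumption 3 holds.*

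*(a) Under Assumption 4, let $m=\lceil\log_2(8k\kappa)\rceil$. There is a method that observes only the rates and satisfies, for all $t$,*

$$
\|u^t-u^\star\|_\infty\le2\kappa\,(3/4)^{\lfloor(t-1)/(2m)\rfloor}.
$$

*(b) Suppose only that the responses are $L$-Lipschitz for a known $L\ge1$. Let every observed rate carry an arbitrary error of at most $\delta\in(0,1)$. After $\lceil\log_2(1/\delta)\rceil\,\lceil\log_2(L/\delta)\rceil$ deployments, the firm can output a policy and a level $r\ge r^\star-2\delta$ such that the true rates satisfy*

$$
\frac1k\sum_g|\rho_g-r|\le4\delta.
$$

*Proof Sketch.* A run of SB tests a level: if the rates fail to approach it on schedule, the level is too high. We search over levels with this test. In (a), each test starts from the small box left by the previous stage. In (b), the erroneous signs are all correct for some nearby achievable policy, so Lemma 2 still applies. The Technical Appendix gives the full proof.

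Part (b) covers sampling noise. For $T$ deployments, Hoeffding's inequality shows that $\lceil\ln(2kT/p)/(2\delta^2)\rceil$ independent prospective users per group and deployment suffice with probability at least $1-p$.

### Extension: Spillovers Between Groups

Participation may also depend on how one's peers are treated. Suppose that the groups form $n$ known communities of $d$ groups each, so that $k=nd$. The set $\mathcal A$ may still couple all of them.

**Assumption 5** (Spillovers). *Community $c$ has rates $\rho_c=F_c(u_c)$, where $F_c:[0,1]^d\to[0,1]^d$ is unknown and $L$-Lipschitz in the Euclidean norm. For some $\mu>0$ and all $x,z$,*

$$
\langle F_c(x)-F_c(z),\,x-z\rangle\ge\mu\|x-z\|_2^2.
$$

Influences between groups may be asymmetric and of either sign. We again write $\kappa=L/\mu$.

**Theorem 4** (Convergence with Spillovers). *Under Assumptions 1 and 5, for every attainable target $r$ and every $T\ge1$, there is a method that observes only the rates and satisfies*

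$$
\frac1k\|u^{T+1}-u(r)\|_1\le4\kappa^2\,(2/e)^{T/(d+1)}.
$$

Thus $O(d\log(\kappa/\delta))$ deployments suffice for average error $\delta$. This is the order of the classical cutting-plane bound for one community in isolation.

*Proof Sketch.* Each community keeps a convex region in place of an interval, and the semicircle becomes a negative power of the volume of the region's polar body. After any cut through the deployed point, the new function lies below a fixed fraction of the old function's tangent plane. Summing over communities, the linear terms are nonpositive by optimality. The Technical Appendix gives the full proof.

## Conclusion

Steering any number of groups to attainable participation rates is, in average error, exactly as hard as bisection on one number. The best policy with equal participation takes polylogarithmically many deployments, while local loss minimization and search along the Pareto frontier can take polynomially many.

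Two gaps remain. The coefficient of $\log_2k$ for the worst group lies between $\log_32$ and $1$. We also do not know whether the product of logarithms in Theorem 3 can be replaced by a sum.

## Ethical Statement

Our guarantees bound how long unfairness lasts. They do not make early deployments fair, and SB may deliberately serve a group worse than it could. Proposition 1(a) shows that fast learning sometimes requires this, but whether it is acceptable depends on the application. After learning, the firm may move to a dominating Pareto-efficient policy. Under Assumption 2 this lowers no group's participation, although it may give up parity.

We also assume that group membership is observed and that responses are stable and reversible. If poor service drives users away permanently, our results do not apply. Our evidence is theoretical, and we report no experiments.

## Technical Appendix

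### Proof of Proposition 1

Let $W=16D^3$ and $\eta=1/(4D)$. The groups are the $k=DW^2$ triples $g=(i,v,w)\in[D]\times[W]\times[W]$. Let $X$ be the convex set of tuples $x=(x_0,\dots,x_D)$ of probability vectors on $[W]$ with $x_0(1)=1$. Define

$$
y_{(i,v,w)}(x)=x_{i-1}(v)-x_i(w)\in[-1,1].
$$

Then $\sum_gy_g(x)=0$ for all $x\in X$.

Set $v_0=1$, and draw $v_1,\dots,v_D$ independently and uniformly from $[W]$. Call the $D$ groups $(i,v_{i-1},v_i)$ **marked**. The tuple $x^\circ$ of point masses at $v_0,\dots,v_D$ has $y_g(x^\circ)=0$ for every marked $g$.

**Lemma 3.** *Suppose that a randomized method chooses $x^1,x^2,\ldots\in X$, and that its feedback at time $t$ depends on the path only through the set of marked groups with $y_g(x^t)\ge\eta$. With probability at least $3/4$, for every $t\le D$ some marked group has $y_g(x^t)>3\eta$.*

*Proof.* Fix the method's random choices. Consider a simulated run whose feedback at time $t$ ignores the marks in layers $i>t$. In that run, $x^t$ depends only on $v_1,\dots,v_{t-1}$. A probability vector has at most $1/\eta$ entries of size at least $\eta$, so for $i\ge t$,

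$$
\Pr[x^t_i(v_i)\ge\eta]\le\frac1{\eta W}=\frac1{4D^2}.
$$

With probability at least $3/4$, none of these events occurs for $1\le t\le i\le D$. In that case each marked group in a layer $i>t$ has $y_g(x^t)\le x^t_{i-1}(v_{i-1})<\eta$. By induction on $t$, the real and simulated runs coincide. The sum of $y_g(x^t)$ over the $D$ marked groups telescopes to $1-x^t_D(v_D)>3/4$, so one term exceeds $3\eta$. □

**Part (a).** Let $Y=\{\frac34\mathbf 1-\frac14y(x):x\in X\}\subseteq[\frac12,1]^k$. Let $\mathcal A$ be the set of nonnegative vectors dominated by a point of $Y$. Every Pareto-efficient policy lies in $Y$. With $q=(3-\eta)/4$, set

$$
f_g(u)=\frac{u}{24D}+\begin{cases}\min\{u,\tfrac12\}&g\text{ unmarked},\\[2pt] \tfrac12\min\{u/q,1\}&g\text{ marked}.\end{cases}
$$

These functions are concave, strictly increasing and $2$-Lipschitz. At the policy given by $x^\circ$ all rates are at least $1/2$, so the level $1/2$ is attainable.

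If $y_g(x)<\eta$, then $u_g>q>1/2$, and the two response functions agree near $u_g$. Lemma 3 therefore applies. A marked group with $y_g(x)>3\eta$ has $u_g<q-\eta/2$, and hence

$$
\rho_g<\frac1{24D}+\frac12-\frac{\eta}{4q}\le\frac12-\frac1{24D}.
$$

**Part (b).** Now let $Y=\{\frac34\mathbf 1+\frac14y(x):x\in X\}$, and define $\mathcal A$ from $Y$ as before. Put $q=(3+\eta)/4$ and $s=\sqrt\varepsilon$. Unmarked groups have the response

$$
f^0(u)=\begin{cases}su&u\le\frac12,\\ s\big(1-\frac1{4u}\big)&u\ge\frac12.\end{cases}
$$

Marked groups have the response $f^0(u)-\frac s{4u}(u-q)_+^2$, whose derivative on $[q,1]$ is $\frac s4\big((1+q^2)/u^2-1\big)$. Both functions are concave and continuously differentiable, with slopes in $[s/8,s]$. All rates lie in $[0,s]$, so every policy satisfies the variance constraint.

On $Y$,

$$
\mathcal L(u)=-\frac{sk}2+\frac s4\sum_{g\text{ marked}}(u_g-q)_+^2.
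$$

This function is convex, and attains its minimum $-sk/2$ at $x^\circ$. On $\mathcal A$, the loss is strictly decreasing in each coordinate. Every local optimum therefore lies in $Y$ and is global.

By a fixed rule, assign to each deployment $u$ a tuple $x$ with $u\le\frac34\mathbf 1+\frac14y(x)$. If $y_g(x)<\eta$, then $u_g<q$, and the two response functions agree near $u_g$. Lemma 3 again applies. When some marked group has $y_g(x)>3\eta$,

$$
\mathcal L(u)\ge\mathcal L\big(\tfrac34\mathbf 1+\tfrac14y(x)\big)>-\frac{sk}2+\frac s4\Big(\frac\eta2\Big)^2=-\frac{sk}2+\frac{s}{256D^2}.\qquad\square
$$

### Proof of Theorem 2

A **ramp at $\theta\in(0,1)$** is a smooth, strictly increasing function with value $1/2$ at $\theta$. It equals $u/4$ to the left of a small interval around $\theta$, and $(3+u)/4$ to the right. The interval may be made as short as we like. If group $g$ has a ramp at $\theta_g$ and $\theta\in\mathcal A$, then $u(1/2)=\theta$.

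Suppose that $\theta_g$ may still be placed anywhere in an open interval of length $l$. An adversary answers each query with one of the two linear branches, so that an open subinterval of at least half the current length remains possible. Every point of that subinterval is consistent with all the answers, given a narrow enough ramp. After $j-1$ answers the length is at least $2^{1-j}l$. The supremum of the error of the $j$-th query is therefore at least $2^{-j}l$.

**Part (a).** Apply this adversary to every group, with $l=1$.

**Part (b).** Let $D=\lfloor\log_3k\rfloor$ and $h_j=\frac14+\frac14(2/3)^{D-j}$ for $0\le j\le D$. Then $h_D=\frac12$ and $h_j-h_{j-1}=\frac1{12}(2/3)^{D-j}$. Define the convex, Pareto-closed set

$$
\mathcal A=\Big\{u\in[0,1]^k:\ \sum_g(u_g-h_j)_+\le\frac{2^{D-j}}{12}\ \text{ for }0\le j<D\Big\}.
$$

For $1\le j\le D$, constraint $j-1$ implies that a policy has at most $2\cdot3^{D-j}$ coordinates of size at least $h_j$.

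Choose a set $U_0$ of $3^D$ groups, and give all other groups a ramp at $h_0$. At time $j\le D$, we have $|U_{j-1}|=3^{D-j+1}$. We can therefore choose $U_j\subset U_{j-1}$ of size $3^{D-j}$ with $u^j_g<h_j$ on $U_j$. Answer these groups with the lower branch.

Give each group in $U_{j-1}\setminus U_j$ a ramp at $h_{j-1}$, and answer it truthfully from time $j$ on. All its earlier queries were strictly below $h_{j-1}$, so a narrow ramp is consistent with them.

After time $D$, one group remains. Its threshold can be placed anywhere in $(\frac12,\frac7{12})$, and every such choice is attainable, because

$$
\sum_g(\theta_g-h_j)_+\le\sum_{i=j+1}^D|U_i|\,(h_i-h_{i-1})+\frac1{12}=\frac{2^{D-j}}{12}.
$$

For $t\le D$, this group has $u^t_g<\frac12$, so the supremum of its error is at least $\frac1{12}$. For $t>D$, apply the interval adversary with $l=\frac1{12}$ and $j=t-D$. □

### Proof of Theorem 3

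**Part (a).** Let $\Delta_j=L(3/4)^j$. At the start of stage $j\ge0$, we have a level $r_j$ and a box $Q_j$ such that

1. $r_j\le r^\star\le r_j+\Delta_j$;
2. $Q_j$ has sides of length at most $2\Delta_j/\mu$ and contains $u(r)$ for all $r\in[r_j,r^\star]$.

Initially, $r_0=0$ and $Q_0=[0,1]^k$. Consider $m$ steps of SB from $Q_j$, toward a level $r\in[r_j,r^\star]$. By Lemma 2, the last deployment $z$ satisfies

$$
\|z-u(r)\|_\infty\le2^{-m}\,\frac{2k\Delta_j}\mu\le\frac{\Delta_j}{4L}. \tag{5}
$$

Stage $j$ consists of two runs of $m$ steps from $Q_j$. The first aims at $r_j+\Delta_j/2$. If all its final rates are at least $r_j+\Delta_j/4$, set $r_{j+1}=r_j+\Delta_j/4$, which is at most $r^\star$. Otherwise (5) shows that $r^\star<r_j+\Delta_j/2$, and we set $r_{j+1}=r_j$. Property 1 is preserved in both cases.

The second run aims at $r_{j+1}$ and ends at a point $z$ satisfying (5). Set

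$$
Q_{j+1}=\prod_g\Big[z_g-\frac{\Delta_j}{4L},\ z_g+\frac{\Delta_j}{4L}+\frac{\Delta_{j+1}}\mu\Big].
$$

Its sides have length at most $\frac53\Delta_{j+1}/\mu$. For $r\in[r_{j+1},r^\star]$ we have $0\le u_g(r)-u_g(r_{j+1})\le\Delta_{j+1}/\mu$, so property 2 is preserved.

All $2m$ deployments of stage $j$ lie in $Q_j$, as does $u^\star$. Their error is therefore at most $2\Delta_j/\mu=2\kappa(3/4)^j$.

**Part (b).** To test a level $r$, run SB from $[0,1]^k$ for $m'=\lceil\log_2(L/\delta)\rceil$ steps, using the observed rates $\hat\rho$. Accept if the last deployment has $\frac1k\sum_g|\hat\rho_g-r|\le3\delta$. An accepted deployment has true average deviation at most $4\delta$.

We claim that every $r\in[0,r^\star-\delta]$ is accepted. Each interval $[a_g,b_g]$ of $B^{m'}$ satisfies $f_g(a_g)\le r+\delta$ and $f_g(b_g)\ge r-\delta$. Let $z_g$ be the point of this interval nearest to $u_g(r)$. Then $|f_g(z_g)-r|\le\delta$. In particular $z\le u(r+\delta)$, so $z\in\mathcal A$ by Assumption 3. Lemma 2 now gives

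$$
\frac1k\sum_g|\rho^{m'}_g-r|\le\delta+L2^{-m'}\le2\delta,
$$

which proves the claim.

Bisect the interval of levels $[0,1]$ for $\lceil\log_2(1/\delta)\rceil$ rounds. On acceptance, raise the lower endpoint and save the last deployment. On rejection, lower the upper endpoint. The initial saved policy is $0$, which attains the level $0$. By the claim, the upper endpoint never falls below $r^\star-\delta$, so the final lower endpoint is at least $r^\star-2\delta$. Output it together with the saved policy. □

### Proof of Theorem 4

Let $B\subset\mathbb R^d$ be compact and convex, with nonempty interior. For an interior point $x$, define

$$
P_B(x)=\{p:\langle p,w-x\rangle\le1\text{ for all }w\in B\},\qquad
\psi_B(x)=\big(\operatorname{vol}P_B(x)\big)^{-1/(d+1)}.
$$

The logarithm of this volume is the universal barrier. The polar $P_B(x)$ contains a fixed ball and a point of norm $1/\operatorname{dist}(x,\partial B)$, so $\psi_B$ extends continuously by zero to $\partial B$. If $B$ contains the ball of radius $\varrho$ about $x$, then

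$$
\psi_B(x)\ge(\varrho^d/\omega)^{1/(d+1)}, \tag{6}
$$

where $\omega$ is the volume of the unit ball. Equality holds when $B$ is that ball. Put $\gamma=(2/e)^{1/(d+1)}$.

**Lemma 4.** *The function $\psi_B$ is concave on $B$ and differentiable in its interior. Let $x$ be interior, let $\nu$ be a unit vector, and let $B'=\{z\in B:\langle\nu,z-x\rangle\le0\}$. Then for all $z\in B'$,*

$$
\psi_{B'}(z)\le\gamma\big(\psi_B(x)+\langle\nabla\psi_B(x),z-x\rangle\big).
$$

*Proof.* Write $P=P_B(x)$. For interior $z$, let $Z(p)=1-\langle p,z-x\rangle$, which is positive on $P$, and let $\bar Z$ be its average over $P$. The map $p\mapsto p/Z(p)$ is injective where $Z>0$, has Jacobian $Z^{-(d+1)}$, and carries $P$ onto $P_B(z)$. Hence

$$
\operatorname{vol}P_B(z)=\int_PZ^{-(d+1)}\,dp.
$$

Differentiating at $z=x$ shows that $\psi_B(x)+\langle\nabla\psi_B(x),z-x\rangle=\psi_B(x)\bar Z$. By Jensen's inequality, $\psi_B(z)\le\psi_B(x)\bar Z$. Thus $\psi_B$ lies below its tangent planes and is concave. These planes are nonnegative on $B$, which settles the case $z\in\partial B'$.

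Now let $z$ be interior to $B'$, so that $Z$ strictly increases in direction $\nu$. Every $p\in P+\mathbb R_+\nu$ satisfies $\langle p,w-x\rangle\le1$ for all $w\in B'$. The same map therefore sends this set into $P_{B'}(z)$, and

$$
\operatorname{vol}P_{B'}(z)\ge\int_{P+\mathbb R_+\nu}Z^{-(d+1)}\,dp.
$$

Consider a line parallel to $\nu$ that meets $P$ in a chord of length $l>0$. Let $Z_0$ and $Z_1$ be the values of $Z$ at the start and the midpoint of the chord. Along the line, $Z$ has slope $2(Z_1-Z_0)/l$. The integral over the ray that begins with this chord is

$$
\frac{l}{2d\,Z_0^d(Z_1-Z_0)}\ \ge\ \frac l2\Big(\frac{d+1}{d\,Z_1}\Big)^{d+1}\ \ge\ \frac e2\,l\,Z_1^{-(d+1)}.
$$

The first step is the AM–GM inequality for $d$ copies of $Z_0$ and one copy of $d(Z_1-Z_0)$.

Integrating over all such lines gives $\int l=\operatorname{vol}P$ and $\int lZ_1=\bar Z\operatorname{vol}P$. Jensen's inequality then yields

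$$
\operatorname{vol}P_{B'}(z)\ge\frac e2\,\bar Z^{-(d+1)}\operatorname{vol}P,
$$

which is the claim. □

**The method.** Write $u^\circ=u(r)$ and $R=\sqrt d$. Each community starts **active**, with its region $B_c$ equal to the ball of radius $R$ about the center of $[0,1]^d$. At time $t\le T$, deploy a maximizer $u^t$ of

$$
\sum_{c\text{ active}}\psi_{B_c}(u_c)\quad\text{over}\quad\mathcal A\cap\prod_cB_c,
$$

and call the maximum $S^t$. Let $\nu^t_c=\rho^t_c-r_c$. If $\nu_c^t=0$, then $u^t_c=u^\circ_c$. In that case, freeze $B_c$ and make $c$ inactive. For every other active community, intersect $B_c$ with $\{z:\langle\nu^t_c,z-u^t_c\rangle\le0\}$. By Assumption 5, $u^\circ_c$ satisfies this inequality strictly, so it stays interior to $B_c$.

After time $T$, let $\hat u_c$ be a deployed value $u^t_c$ with the smallest $\|\nu^t_c\|_2$. Deploy a minimizer $u^{T+1}$ of $\sum_c\|u_c-\hat u_c\|_2$ over $\mathcal A$.

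**The potential contracts.** For each active $c$, the point $u^t_c$ is interior to $B_c$. To see this, suppose otherwise and move $u^t$ a fraction $\lambda$ of the way to $u^\circ$. By (6), the term for $c$ rises from zero to at least a positive constant times $\lambda^{d/(d+1)}$. By concavity, the other terms lose at most $\lambda S^t$ in total. For small $\lambda$, this contradicts optimality.

First-order optimality now gives

$$
\sum_{c\text{ active}}\langle\nabla\psi_{B_c}(u^t_c),\,z_c-u^t_c\rangle\le0
$$

for every feasible $z$. Sum Lemma 4 over the communities that remain active, and use nonnegativity of the tangent plane for those that become inactive. The result is $S^{t+1}\le\gamma S^t$, where $S^{T+1}$ denotes the maximum for the final regions.

By symmetry and concavity, $S^1\le n(R^d/\omega)^{1/(d+1)}$. Let $\varrho_c\le R$ be the distance from $u^\circ_c$ to the boundary of its final region. Evaluating the final potential at $u^\circ$ and using (6) gives

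$$
\sum_{c\text{ active}}\frac{\varrho_c}R\le\sum_{c\text{ active}}\Big(\frac{\varrho_c}R\Big)^{d/(d+1)}\le n\gamma^T. \tag{7}
$$

**The last deployment is accurate.** Inactive communities have $\hat u_c=u^\circ_c$. We claim that active ones have $\|\hat u_c-u^\circ_c\|_2\le2\kappa^2\varrho_c$. If $\varrho_c\ge R/2$, this holds because the cube has diameter $R$.

Otherwise, since $u^\circ_c$ is at least $R/2$ from the initial sphere, it is within $\varrho_c$ of the cutting hyperplane from some time $t$. Assumption 5 gives

$$
\mu\|u^t_c-u^\circ_c\|_2^2\le\langle\nu^t_c,u^t_c-u^\circ_c\rangle\le\|\nu^t_c\|_2\,\varrho_c\le L\|u^t_c-u^\circ_c\|_2\,\varrho_c.
$$

Thus $\|u^t_c-u^\circ_c\|_2\le\kappa\varrho_c$ and $\|\nu^t_c\|_2\le L\kappa\varrho_c$. The residual at $\hat u_c$ is no larger, so Assumption 5 gives $\|\hat u_c-u^\circ_c\|_2\le\kappa^2\varrho_c$. This proves the claim.

Finally, since $u^\circ\in\mathcal A$, the definition of $u^{T+1}$, the triangle inequality and (7) give

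$$
\|u^{T+1}-u^\circ\|_1\le\sqrt d\sum_c\|u^{T+1}_c-u^\circ_c\|_2\le2\sqrt d\sum_c\|\hat u_c-u^\circ_c\|_2\le4\kappa^2k\,\gamma^T.\qquad\square
$$
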